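\documentclass[11pt,letterpaper]{amsart}
\usepackage{amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\CE}{\mathrm{CE}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\ol}{\overline}

\begin{document}

\title[Strategic Informed Trading in Many Rounds]{Strategic Informed Trading in Many Rounds: The Closing Block and the Value of Private Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study a Gaussian market for one asset with $N$ trading rounds. A risk-neutral insider, who has a noisy signal and sees the noise orders, trades with a long-lived price taker who has exponential utility. We characterize all linear equilibria and prove that one exists for every $N$. As $N\to\infty$ they all converge to one explicit limit, which is not of Kyle--Back type. The insider drives the price beyond her own valuation. At the close she reverses a fixed fraction of the cumulative order flow, in a block that does not move the price. On any compact interval of signal precisions and for $N$ large, the linear equilibrium is unique and the insider's expected profit is strictly increasing in her precision. In the limit market this monotonicity holds at all precisions, and the marginal value of precision at zero is infinite, whereas with one round it is finite.
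\end{abstract}

\maketitle

\section*{Introduction}

An informed institution seldom knows an asset's payoff exactly, and those who take the other side of its trades dislike risk. \citet{AR} combine these two features in a one-period market. Their insider internalizes her price impact, while the uninformed traders maximize utility at given prices, as in \citet{GS}. Their main result is that the insider always gains from a more precise signal. But their insider trades only once. If she can return to the market, she may keep trading until her signal is public, and her counterparties will price her future orders as well as her present one. We ask what the equilibrium then looks like, and what her information is worth.

The usual tool for such questions is the continuous-time model of \citet{Kyle} and \citet{Back}, extended to risk-averse price takers by \citet{BCEL}. It cannot be used here. In those equilibria the price is a function $H(t,q_t)$ of time and cumulative order flow, and at the close it equals the insider's valuation $m$. Suppose that $m$ is only an estimate of the payoff, with residual variance $S>0$. A price taker with risk aversion $\gamma$ who has learned $m$ will be short $q_1$ shares at the close only if the price is $m+\gamma Sq_1$. A closing price of $m$ therefore forces $q_1=0$, and then $m=H(1,0)$ is not random. So any noise in the signal rules out an equilibrium of this form. We find what replaces it by solving the market with $N$ rounds and letting $N\to\infty$.

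\subsection*{Methodology and Main Contributions}

We keep the payoff, signal and trading protocol of the one-asset model of \citet{AR}, and spread the noise demand over $N$ rounds. The uninformed trader has exponential utility of terminal wealth and looks ahead to all later rounds. As in \citet{Kyle}, the insider is risk neutral.

Theorem \ref{T:exist} reduces all linear equilibria to the roots of one scalar equation, and shows that a root exists for every $N$. The reduction uses the market's forecast of the \emph{final} inventory as the state variable, in place of the current inventory. In this variable the price and the two traders' value functions share their coefficients.

Our main result, Theorem \ref{T:limit}, shows that every sequence of linear equilibria has the same limit. Before the close, the order flow is a Brownian bridge and price impact is constant. The price does not end at $m$, however. It ends at $(1+\gamma S/b)m$, where $b>0$ solves the algebraic equation \eqref{E:b}. In a vanishing time interval at the close, the insider reverses the fraction $\gamma S/(b+2\gamma S)$ of the cumulative order flow, and the price does not react. Theorem \ref{T:unique} shows that the linear equilibrium is unique for large $N$.

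We then turn to the value of information. In the limit, the insider's profit is strictly increasing in her precision. The same holds for all large $N$ on any compact interval of precisions (Theorem \ref{T:mono}). Near zero, the limiting profit grows like the square root of the precision, while with one round it grows at most linearly (Proposition \ref{P:sqrt}). The uninformed trader's limiting utility is highest at an intermediate precision (Proposition \ref{P:U}).

All of these results concern linear equilibria and a risk-neutral insider. We do not treat the risk-averse insider of \citet{AR}, and we do not prove uniqueness or monotonicity for every finite $N$.

\subsection*{Connection with the related literature}

Solving a backward recursion and shooting on the terminal variance goes back to \citet{Kyle}. An insider who sees the noise orders appears in \citet{RV}, and with several rounds in \citet{Yu}. \citet{KCL} and \citet{CL} prove convergence of discrete equilibria with, respectively, oligopolistic market makers and several insiders. In all of these papers the market makers are risk neutral, so residual payoff risk plays no role.

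Risk-averse market makers are studied in one period by \citet{Sub}, and in continuous time by \citet{CD}, who use utility indifference pricing. The closest work to ours is \citet{BCEL}, whose dealers are utility-maximizing price takers. In the last two papers the insider knows the payoff exactly. \citet{HS} make the insider risk averse instead. \citet{CEN} also give her a noisy signal, and replace the zero-profit condition by pricing at her expected marginal valuation. Stationary infinite-horizon markets with risk-averse price takers, which have no close, are studied by \citet{Vay} and \citet{GK}. In the former, a large trader hedging an endowment may sell and later buy back. A terminal block occurs in \citet{CKL}, where a constraint on the insider's final position forces it. Our insider faces no constraint. To our knowledge, the $N$-round market below and its limit have not been solved before.

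\subsection*{Structure of the paper}

Section \ref{S:eq} presents the model and its linear equilibria. Section \ref{S:limit} treats frequent trading, and Section \ref{S:util} the traders' utilities. Section \ref{S:int} gives the economic intuition. Appendix \ref{A:proofs} contains the proofs.

\section{The Equilibrium}\label{S:eq}

\subsection*{Model and Uncertainty}

A risky asset pays $X\sim N(0,1)$ after trading ends. The interest rate, the net supply and the initial positions are zero. At time $0$ the insider $I$ observes $G=X+Z_I$, where $Z_I\sim N(0,1/p_I)$ is independent of $X$ and $0<p_I<\infty$. Set
\[
m:=\E[X\mid G],\qquad V:=\Var(m)=\frac{p_I}{1+p_I},\qquad S:=\Var(X\mid G)=1-V.
\]
Trading takes place at times $n/N$, $n=1,\dots,N$. The cumulative noise demand $Z$ is a Brownian motion with variance $\sigma^2>0$ per unit time, independent of $(X,G)$. The noise order in round $n$ is $z_n:=Z_{n/N}-Z_{(n-1)/N}$, and its variance is $s:=\sigma^2/N$.

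The insider's order $x_n$ is square integrable and $\sigma(G,z_1,\dots,z_n)$-measurable. The cumulative order flow and the public information are
\[
q_n:=\sum_{k\le n}(x_k+z_k),\qquad \F_n:=\sigma(q_1,\dots,q_n).
\]
A \emph{linear pricing rule} has the form $P_n=\sum_{k\le n}c_{nk}q_k$, with constant coefficients and $c_{nn}\ne0$. The last condition says that prices reveal the order flow. As in \citet{AR}, this is how the insider learns the noise. The uninformed trader $U$ has absolute risk aversion $\gamma>0$. We put $P_{N+1}:=X$.

A \emph{linear equilibrium} is a linear pricing rule together with a strategy $x$ such that:
\begin{enumerate}
\item[(i)] $x$ maximizes $\E\sum_{n=1}^Nx_n(X-P_n)$, where prices respond to the insider's orders through the rule;
\item[(ii)] given the resulting prices, the market-clearing positions $\vartheta_n=-q_n$ minimize
\[
\E\exp\Big(-\gamma\sum_{n=1}^N\vartheta_n(P_{n+1}-P_n)\Big)
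\]
over all $(\F_n)$-adapted $\vartheta$.
\end{enumerate}
Deviations need not be linear, and no Markov property is assumed. We write $\CE^I_N$ for the maximum in (i) and $\exp(-\gamma\,\CE^U_N)$ for the minimum in (ii).

\subsection*{Price-impact equilibrium}

Equilibria are described by a backward recursion. Choose $R_N>0$ and set
\begin{equation}\label{E:term}
A_N=0,\qquad \pi_N=D_N=\gamma(S+R_N),\qquad \Phi_N=1.
\end{equation}
Given the values at date $n\ge1$, let $\ell_n$ solve
\begin{equation}\label{E:root}
R_n\alpha_nK_n=s\,\ell_n\lambda_n^2,\qquad \ell_n>0,\quad \alpha_n>0,
\end{equation}
where
\begin{equation}\label{E:abbr}
\alpha_n:=1-A_n\ell_n,\qquad \lambda_n:=\ell_n+\pi_n,\qquad F_n:=\lambda_n+D_n,\qquad K_n:=F_n+\alpha_n\ell_n .
\end{equation}
Then define
\[
T_n:=\frac{s\lambda_n^2}{K_n},\qquad \tau_n:=\frac{T_n}{F_n},\qquad \mu_n:=\frac{\gamma\tau_n\lambda_n}{1+\gamma\tau_nD_n},\qquad \Phi_{n-1}:=\frac{\lambda_n}{F_n},
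\]
and step back by
\begin{equation}\label{E:rec}
\begin{aligned}
R_{n-1}&=R_n+\ell_n^2\tau_n, &\qquad A_{n-1}&=A_n+\alpha_n^2/K_n,\\
\pi_{n-1}&=\pi_n+\mu_n\lambda_n, & D_{n-1}&=D_n+\mu_n(\lambda_n+2D_n).
\end{aligned}
\end{equation}

\begin{proposition}\label{P:rec}
At each step \eqref{E:root} has exactly one solution. All the quantities above are smooth functions of $(R_N,S)\in(0,\infty)^2$, and $R_n<R_{n-1}<2R_n$.
\end{proposition}

\begin{theorem}\label{T:exist}
For every $N\ge1$ and all $\gamma,\sigma,p_I>0$, a linear equilibrium exists. Linear equilibria correspond one-to-one to the values $R_N>0$ for which $R_0=V$. Given such a value, put $f_n:=\Phi_nq_n$ and $\wh m_n:=\sum_{k\le n}\ell_k(f_k-f_{k-1})$. The pricing rule and the insider's strategy are determined by
\begin{equation}\label{E:eq}
P_n=\wh m_n+\pi_nf_n,\qquad f_n-f_{n-1}=\frac{\alpha_n(m-\wh m_{n-1})+\lambda_nz_n}{K_n}.
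\end{equation}
In equilibrium $\wh m_n=\E[m\mid\F_n]$, $R_n=\Var(m\mid\F_n)$, $f_n=\E[q_N\mid\F_n]$, and
\begin{equation}\label{E:CE}
\CE^I_N=\frac12\sum_{n=1}^N\tau_n(\ell_n+F_n),\qquad \CE^U_N=\frac1{2\gamma}\sum_{n=1}^N\log(1+\gamma\tau_nD_n).
\end{equation}
\end{theorem}

The price is thus the public forecast of the payoff plus a risk premium, proportional to the position that $U$ expects to carry past the close. The price impact in round $n$ is $c_{nn}=\lambda_n\Phi_n$.

\begin{remark}
For $N=1$ the condition $R_0=V$ reads $\sigma^2\lambda_1^2(\lambda_1-\gamma)=V(\lambda_1+\gamma S)$. This is the limit of the cubic equation of \citet{AR} as the insider's risk tolerance tends to infinity.
\end{remark}

\section{Frequent Trading: Prices and the Closing Block}\label{S:limit}

Write $\kappa:=\gamma S$. The limit is governed by the equation
\begin{equation}\label{E:b}
\frac1V=\frac{(b+2\kappa)^2}{\sigma^2b^2(b+\kappa)^2}+\frac{\gamma(b+\kappa)}{b^2}.
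\end{equation}
On $(0,\infty)$ the right side has a negative derivative in $b$ and falls from $\infty$ to $0$. Hence there is exactly one root $b>0$. Define
\begin{equation}\label{E:Lam}
\rho:=\frac{b+\kappa}{b+2\kappa}\in\Big(\frac12,1\Big),\qquad \Lambda:=\frac{(b+\kappa)^2}{b+2\kappa},
\end{equation}
and let $Q$ be the Brownian bridge
\[
Q_t:=\frac{t\,m}{\rho b}+(1-t)\int_0^t\frac{dZ_u}{1-u}\quad(t<1),\qquad Q_1:=\frac m{\rho b}.
\]
We write $\|\cdot\|$ for the $L^2$ norm.

\begin{theorem}\label{T:limit}
Fix $\gamma,\sigma,p_I>0$, and for each $N$ take any linear equilibrium. Let $J_N$ be integers with $J_N\to\infty$ and $J_N/N\to0$. Then, as $N\to\infty$:
\begin{enumerate}
\item[(a)] \emph{Prices.} $\max_{n\le N}\|P_n-\Lambda Q_{n/N}\|\to0$. In particular, $P_N\to(1+\kappa/b)\,m$ in $L^2$.
\item[(b)] \emph{Before the close.} $\max_{n\le N-J_N}\big(\|q_n-Q_{n/N}\|+|c_{nn}-\Lambda|\big)\to0$.
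\item[(c)] \emph{The closing block.} In $L^2$,
\[
q_N\to\rho\,Q_1=\frac mb,\qquad \sum_{n>N-J_N}x_n\to-(1-\rho)\,Q_1 .
\]
\item[(d)] \emph{Revelation.} $\Var(m\mid\F_N)=O(1/N)$.
\end{enumerate}
\end{theorem}

The limiting price is continuous on $[0,1]$, while the limiting order flow jumps at time $1$. Since $J_N$ may grow arbitrarily slowly, all but an arbitrarily small part of the block is traded in a bounded number of rounds.

\begin{theorem}\label{T:unique}
Fix $\gamma,\sigma>0$ and a compact interval $\mathcal I\subset(0,\infty)$. There is an $N_0$ such that the linear equilibrium is unique for all $N\ge N_0$ and $p_I\in\mathcal I$.
\end{theorem}

\begin{remark}
Setting $\gamma=0$ in \eqref{E:b} and \eqref{E:Lam} gives $\rho=1$ and Kyle's $\Lambda=\sqrt V/\sigma$. Setting $S=0$ gives $\rho=1$ and $\Lambda^2=\sigma^{-2}+\gamma\Lambda$, which is the one-asset Gaussian case of the construction in \citet{BCEL}. The block needs both risk aversion and a noisy signal.
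\end{remark}

\section{Indirect Utility}\label{S:util}

\subsection*{Certainty equivalents}

Both traders' utilities have explicit limits.

\begin{proposition}\label{P:CE}
Along any sequence of linear equilibria, $\CE^i_N=\CE^i_\infty+O(\log N/N)$ for $i\in\{I,U\}$, where
\[
\CE^I_\infty=\frac V{2b}+\frac{\sigma^2\Lambda}2,\qquad
\CE^U_\infty=\frac{\sigma^2\Lambda}2-\frac1{2\gamma}\log\big(1+\gamma\sigma^2\Lambda\rho\big).
\]
\end{proposition}

\subsection*{Utility and the insider's signal precision}

A better signal gives the insider a larger informational advantage. Since the signal becomes public, it also leaves less risk for her to be paid for bearing. The first effect always dominates in the limit. Throughout, the precision is common knowledge.

\begin{theorem}\label{T:mono}
Fix $\gamma,\sigma>0$.
\begin{enumerate}
\item[(a)] $\CE^I_\infty$ and $\Lambda$ have strictly positive derivatives in $p_I$ on $(0,\infty)$. The block fraction $1-\rho$ decreases strictly from $1/2$ to $0$.
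\item[(b)] For every compact interval $\mathcal I\subset(0,\infty)$ and all sufficiently large $N$, the profit $\CE^I_N$ in the unique linear equilibrium is strictly increasing in $p_I$ on $\mathcal I$.
\end{enumerate}
\end{theorem}

Frequent trading changes the order of magnitude of the value of a weak signal.

\begin{proposition}\label{P:sqrt}
As $p_I\to0$,
\[
\CE^I_1=\frac{\gamma\sigma^2}4+O(p_I),\qquad
\CE^I_\infty=\frac{\gamma\sigma^2}4+\frac{\sigma(16+3\gamma^2\sigma^2)}{8\sqrt{4+\gamma^2\sigma^2}}\sqrt{p_I}+O(p_I).
\]
\end{proposition}

Lastly, the uninformed trader wants the insider to be informed, but not perfectly.

\begin{proposition}\label{P:U}
$\CE^U_\infty$ is strictly increasing in $p_I$ for small $p_I$, and strictly decreasing for large $p_I$. It therefore attains its maximum in $(0,\infty)$.
\end{proposition}

\section{Intuition and model's predictions}\label{S:int}

The insider earns money by trading on her signal and by taking risk off the uninformed trader. With many rounds she does the first gradually and concentrates the second at the close.

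Suppose $m>0$. The insider steers the order flow to $Q_1>0$, which leaves $U$ short. Near the close $U$ has learned $m$, but he still fears the residual risk, so he will pay more than $m$ to reduce his position. The insider sells him the block at this premium. She does not close his position entirely, because the premium would then vanish. The block is anticipated, so it carries no news and does not move the price.

One can also see why less than half of the order flow is reversed. Take the price $\Lambda Q$ and the fraction $1-\rho$ as given. Up to terms she does not control, an insider who steers the flow to the level $y$ earns
\[
my-\tfrac12\Lambda y^2+(1-\rho)\,y\,(\Lambda y-m)=\rho\,my-\Lambda\big(\rho-\tfrac12\big)y^2 .
\]
If $\rho<1/2$, she could earn without bound by running the price up and selling at the close. With the values in \eqref{E:Lam}, the maximum is at $y=m/(\rho b)=Q_1$. As the signal becomes worthless, $\rho$ falls to $1/2$, the static monopoly fraction, and this objective flattens. Even a weak signal then moves her target a long way.

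The limit market thus predicts a burst of volume at the close with no price change. The burst runs against the accumulated order flow, and is a larger fraction of that flow when private information is poorer. The closing price overshoots, and is reversed on average when the payoff is announced. Finally, by Proposition \ref{P:sqrt}, if the cost of precision has finite slope at zero, the insider always acquires some information in the limit market.

\appendix

\section{Proofs}\label{A:proofs}

We write $B_n:=\pi_n+D_n$ and $Y_n:=A_nR_n$. A coefficient without a date index is taken at date $n$.

\subsection{Proofs from Section \ref{S:eq}}

\begin{proof}[Proof of Proposition \ref{P:rec}]
On the interval where $\ell>0$ and $\alpha>0$, the function
\[
\ell\mapsto\frac{\alpha K}{\ell\lambda^2}=\frac{\alpha\,(1+\alpha+B/\ell)}{(\ell+\pi)^2}
\]
has a negative derivative and falls from $\infty$ to $0$. This gives a unique root, which is smooth by the implicit function theorem. The following identities hold:
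\begin{equation}\label{E:id}
\begin{gathered}
\ell T=\alpha R_n,\qquad R_n=\ell(Y_n+T),\qquad \alpha=\frac T{Y_n+T},\\
R_{n-1}=\frac KFR_n,\qquad Y_{n-1}=Y_n+\ell\tau,\qquad B_{n-1}=B_n+2\mu F.
\end{gathered}
\end{equation}
The first line follows from \eqref{E:root} and $\ell Y_n=(1-\alpha)R_n$. The second follows from \eqref{E:rec}, using $AK+\alpha^2=AF+\alpha$. Finally, $F<K<2F$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:exist}]
\emph{Step 1: the order flow is Gaussian and nondegenerate.} Take a linear equilibrium. The insider may replace $X$ by $m$ in her objective, and may choose $q_n$ in place of $x_n$. Let $\mathcal J_n$ be her optimal expected profit from the rounds after $n$, so that $\mathcal J_N=0$.

Suppose $\mathcal J_n$ is a quadratic form in $(m,q_1,\dots,q_n)$ plus a constant. In round $n$ she maximizes
\begin{equation}\label{E:obj}
(q_n-q_{n-1}-z_n)(m-P_n)+\mathcal J_n .
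\end{equation}
The coefficient of $q_nz_n$ here is $c_{nn}\neq0$. If the coefficient of $q_n^2$ were nonnegative, the choice $q_n=Mc_{nn}z_n$ would give unbounded expected profit as $M\to\infty$. So that coefficient is negative. The maximizer is unique, is linear in $(m,q_1,\dots,q_{n-1},z_n)$, and has a nonzero coefficient on $z_n$. Moreover $\mathcal J_{n-1}$ is again a quadratic form plus a constant.

Thus $(m,q_1,\dots,q_N)$ is an invertible linear image of $(m,z_1,\dots,z_N)$. In particular, a linear identity among the $q_k$ that holds almost surely holds for all their values, including those reached by deviations. Define $\wh m_n:=\E[m\mid\F_n]$ and $f_n:=\E[q_N\mid\F_n]$, viewed as linear functions of $(q_1,\dots,q_n)$. Define also $e_n:=m-\wh m_n$ and $R_n:=\Var(m\mid\F_n)>0$.

\emph{Step 2: necessity.} We show by backward induction that the recursion started from this $R_N$ reproduces $R_n$, that $f_n=\Phi_nq_n$ and $P_n=\wh m_n+\pi_nf_n$, and that
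\begin{align}
\mathcal J_n&=\tfrac12A_ne_n^2+e_nf_n-\tfrac12B_nf_n^2-q_n(m-P_n)+\tfrac12\sum_{k>n}T_k,\label{E:J}\\
\mathcal U_n&=\exp\big(-\tfrac12\gamma D_nf_n^2\big)\prod_{k>n}(1+\gamma\tau_kD_k)^{-1/2}.\label{E:U}
\end{align}
Here $\mathcal U_n$ is the minimum of $\E[\exp(-\gamma\sum_{k\ge n}\vartheta_k(P_{k+1}-P_k))\mid\F_n]$, which we also show is attained at $\vartheta=-q$. At date $0$ we put $P_0=\vartheta_0=0$.

The minimum in (ii) is at most $1$, hence finite. So $-q_n$ must almost surely solve $U$'s conditional problem at each date, since otherwise switching to the conditional minimizer would be a strict improvement. At date $N$, the law of $X$ given $\F_N$ is $N(\wh m_N,S+R_N)$. Thus $-q_N$ is optimal exactly when $P_N=\wh m_N+\gamma(S+R_N)q_N$. With \eqref{E:term} and $f_N=q_N$, this gives all the claims for $n=N$.

Assume the claims at date $n$. Write $e,f,q$ for $e_{n-1},f_{n-1},q_{n-1}$. The variable
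\[
\xi:=f_n-f=\Phi_n\big(q_n-\E[q_n\mid\F_{n-1}]\big)
\]
is independent of $\F_{n-1}$ and has some variance $\tau>0$. Also $\wh m_n-\wh m_{n-1}=\ell\xi$ for some constant $\ell$. Define $\alpha,\lambda,F,K$ from this $\ell$ by \eqref{E:abbr}. Choosing $q_n$ is the same as choosing $\xi$, and $m-P_n=e-\pi f-\lambda\xi$. By \eqref{E:J}, the objective \eqref{E:obj} equals $\frac12\sum_{k>n}T_k$ plus
\begin{equation}\label{E:expand}
-(q+z_n)(e-\pi f)+\tfrac12Ae^2+ef-\tfrac12Bf^2+\xi\,(\alpha e+\lambda z_n+\lambda q-Ff)-\tfrac12K\xi^2 .
\end{equation}
By Step 1, $K>0$ and $K\xi=\alpha e+\lambda z_n+\lambda q-Ff$. Each of $\xi,e,z_n$ has mean zero given $\F_{n-1}$. Hence
\begin{equation}\label{E:foc}
\lambda q=Ff,\qquad K\xi=\alpha e+\lambda z_n .
\end{equation}
Taking second moments,
\begin{equation}\label{E:mom}
\ell\tau=\Cov(e,\xi)=\frac{\alpha R_{n-1}}K,\qquad K^2\tau=\alpha^2R_{n-1}+s\lambda^2 .
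\end{equation}
So $\ell$ and $\alpha=1-A\ell$ have the same sign. Since $A\ge0$, both are positive. Substituting the first equation of \eqref{E:mom} into the second gives $KF\tau=s\lambda^2$. Also $R_n=R_{n-1}-\ell^2\tau=R_{n-1}F/K$. Hence $R_n\alpha K=\ell\tau KF=s\ell\lambda^2$. We conclude that $\ell=\ell_n$, $\tau=\tau_n$ and $f=\Phi_{n-1}q$, and that $R_{n-1}$ is as in \eqref{E:rec}.

At date $n-1\ge1$, the uninformed trader minimizes
\[
\varphi(\vartheta):=\E\Big[\exp\Big(-\gamma\vartheta\big(\wh m_{n-1}+\pi f+\lambda\xi-P_{n-1}\big)-\tfrac12\gamma D(f+\xi)^2\Big)\,\Big|\,\F_{n-1}\Big],
\]
whose logarithm is a strictly convex quadratic. At $\vartheta=-q$, by \eqref{E:foc}, the integrand is proportional to $\exp(\gamma\lambda f\xi-\frac12\gamma D\xi^2)$. Under the law $N(0,\tau)$ tilted by this factor, $\xi$ has mean $\mu f$. Therefore $\varphi'(-q)=0$ exactly when
\[
P_{n-1}=\wh m_{n-1}+(\pi+\mu\lambda)f=\wh m_{n-1}+\pi_{n-1}f .
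\]
In that case the Gaussian integral gives
\[
\varphi(-q)=(1+\gamma\tau D)^{-1/2}\exp\big(-\tfrac12\gamma(D+2\mu F-\mu\lambda)f^2\big),
\]
which yields \eqref{E:U} at date $n-1$. For $n=1$ the last two displays hold as well, since $q=f=0$.

Finally, maximize \eqref{E:expand} over $\xi$ and average over $z_n$. The result is
\[
-q(e-\pi f)+\tfrac12A_{n-1}e^2+ef-\tfrac12Bf^2+\tfrac12T .
\]
By \eqref{E:foc}, $-q(e-\pi f)=-q(m-P_{n-1})-\mu Ff^2$. Since $B_{n-1}=B+2\mu F$, we obtain \eqref{E:J} at date $n-1$. This completes the induction, and $R_0=\Var(m)=V$.

\emph{Step 3: sufficiency and existence.} Suppose the recursion gives $R_0=V$, and define $f_n,\wh m_n,P_n$ as in the theorem. Then $c_{nn}=\lambda_n\Phi_n>0$, and $\lambda q=Ff$ holds identically. The computation with \eqref{E:expand} proves \eqref{E:J} backward in $n$, and shows that the strategy in \eqref{E:eq} is optimal.

By \eqref{E:id}, the recursion satisfies $K\ell\tau=\alpha R_{n-1}$ and $K^2\tau=\alpha^2R_{n-1}+s\lambda^2$. Forward induction now shows that $\xi$ is independent of $\F_{n-1}$ with variance $\tau_n$, and that $e_n=e_{n-1}-\ell\xi$ is independent of $\F_n$ with variance $R_n$. So $\wh m_n$ and $f_n$ are the stated conditional expectations. The computation with $\varphi$ then shows that $-q$ is optimal for $U$ among all adapted strategies.

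At date $0$, \eqref{E:J} gives $\CE^I_N=\frac12(Y_0+\sum_nT_n)$. With \eqref{E:id} and \eqref{E:U} this proves \eqref{E:CE}. Distinct values of $R_N=\Var(m\mid\F_N)$ give distinct equilibria. Lastly, $R_0$ is continuous in $R_N$ and $R_N<R_0<2^NR_N$, so $R_0=V$ has a solution.
\end{proof}

\subsection{Proofs from Section \ref{S:limit}}

Fix $\gamma,\sigma$ and a compact interval $\mathcal I\subset(0,\infty)$. Throughout, we take any $p_I\in\mathcal I$ and any solution of the recursion with $R_0=V$. The constants $c,C>0$ may change from line to line. They, and the meaning of ``$N$ large'', depend only on $\gamma,\sigma,\mathcal I$. We write $j:=N-n+1$.

For $n<N$ put $L_n:=1/A_n$, which increases with $n$. Its largest value is $\ol L:=L_{N-1}=K_N=2\lambda_N$. For $1\le n<N$ we have $\ell=(1-\alpha)L$ and $K=(1-\alpha^2)L+B$. Hence
\begin{equation}\label{E:LY}
L_{n-1}=L-\frac{(L-\ell)^2}{L+B}=(1-\alpha\beta)L,\qquad Y_n=(1-\beta)Y_{n-1},\qquad \beta:=\frac{\alpha L}{L+B}\in(0,\alpha).
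\end{equation}

\begin{lemma}\label{L:bounds}
For $N$ large, the numbers $\ell_n,\pi_n,D_n,L_n,N\tau_n$ and $NR_N$ lie in $[c,C]$. Moreover $\alpha_n\le1-c$ for $n<N$, and
\[
\alpha_n+|\ell_n-L_0|\le C/j\qquad(1\le n\le N).
\]
\end{lemma}

\begin{proof}
\emph{Step 1: $L_0>\gamma V$.} Let $g_n:=\pi_n(1-\gamma Y_n)-\gamma R_n$, so that $g_N=\gamma S>0$. By \eqref{E:id}, $\lambda(1-\gamma Y)=g_n+\ell(1+\gamma T)$. Therefore
\begin{align*}
g_{n-1}&=g_n+\mu\lambda(1-\gamma Y)-\gamma\ell\tau\lambda(1+\mu)\\
&=(1+\mu)g_n+\ell\big[\mu(1+\gamma\tau D)-\gamma\tau\lambda\big]=(1+\mu)g_n .
\end{align*}
So $g_0>0$. This forces $\gamma Y_0<1$, and hence $L_0=V/Y_0>\gamma V$.

\emph{Step 2: $\ol L\le C$.} Since $R_N<V$, we have $\pi_N<\gamma$. If $\ell_N\le\pi_N$, then $\ol L\le4\gamma$. So assume $\ell_N>\pi_N$, which gives $\ell_N>\ol L/4$.

Put $\Gamma_n:=\ol L+B_n$. Then $\lambda\le F\le K\le\Gamma_n$ and $\Gamma_N\le2\ol L$. Since $\mu\le\gamma T\le\gamma s\Gamma_n$, we have $\Gamma_{n-1}\le\Gamma_n+2\gamma s\Gamma_n^2$, and so $1/\Gamma_{n-1}\ge1/\Gamma_n-2\gamma s$. It follows that $\Gamma_n\le4\ol L$ and $T_n\le4s\ol L$ on the window
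\[
\mathcal W:=\{1\le n\le N:\ N-n\le1/(8\gamma s\ol L)\}.
\]
Next, $\tau_N=s\lambda_N/(2F_N)\ge s/4$, so $Y_{N-1}=\ell_N\tau_N\ge s\ol L/16$. Thus $\eta_n:=4s\ol L/Y_n\le64$ for $n<N$. For $n\in\mathcal W$ with $n<N$ we have $\alpha/(1-\alpha)=T/Y\le\eta_n$. By \eqref{E:LY},
\[
\log\frac{L_n}{L_{n-1}}\le\frac{\alpha\beta}{1-\alpha}\le\beta\eta_n=\eta_n-\eta_{n-1}.
\]
The right side telescopes, so $L_n\ge e^{-64}\ol L$. Also $1-\alpha_n\ge1/65$. With $\varepsilon:=e^{-64}/65$, we get $\ell_n\ge\varepsilon\ol L$ and $\tau_n=s\lambda^2/(KF)\ge s\varepsilon^2/16$ on all of $\mathcal W$. The window has at least $\min\{N,1/(8\gamma s\ol L)\}$ elements. Therefore
\[
1>V\ge\sum_{n\in\mathcal W}\ell_n^2\tau_n\ge\frac{\varepsilon^4}{16}\min\Big\{\sigma^2\ol L^2,\frac{\ol L}{8\gamma}\Big\},
\]
which bounds $\ol L$.

\emph{Step 3: bounds on $\pi$ and $D$.} Both are at least $\gamma S$. Put $\ol\lambda:=\ol L+\pi_n\ge\lambda$ and $H_n:=\ol\lambda^2/\Gamma_n$. Since $\Gamma_n=\ol\lambda+D$, we have $\lambda^2/F\le H_n$ and $\lambda/\ol\lambda\le F/\Gamma_n$. In particular, $\mu\le\gamma T\le\gamma sH_n$. With $\theta:=\mu\lambda/\ol\lambda\le\mu$,
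\[
H_{n-1}=\frac{(\ol\lambda+\mu\lambda)^2}{\Gamma_n+2\mu F}\le H_n\frac{(1+\theta)^2}{1+2\theta}\le H_n+\gamma^2s^2H_n^3 .
\]
Now $H_N\le C$ and $Ns^2\to0$. By induction, $H_n\le2H_N$ for all $n$ when $N$ is large. Hence $\mu_n\le C/N$, and $\Gamma_{n-1}\le(1+2\mu)\Gamma_n$ gives $\Gamma_n\le C$. Consequently $\lambda,F,K,NT$ and $N\tau$ lie in $[c,C]$.

\emph{Step 4: bounds on $\alpha$ and $\ell$.} By Steps 1 and 3, $\beta\ge c\alpha$. So \eqref{E:LY} gives
\[
\sum_{n<N}\alpha_n^2\le C\log(\ol L/L_0)\le C .
\]
Hence there is a constant $j_0$ such that $\alpha_n\le1/2$ for some $n$ with $N-j_0\le n<N$. At that date $Y_n\ge T_n$, so $R_n=L_nY_n\ge c/N$. By Proposition \ref{P:rec}, $R_N\ge2^{-j_0}R_n\ge c/N$. Since $R_N=\ell_NT_N$, we get $\ell_N\ge c$ and also $R_N\le C/N$.

It follows that $Y_n\ge\ell_N\tau_N\ge c/N$ for all $n<N$. Thus $\alpha_n=T/(Y+T)\le1-c$ and $\ell_n=(1-\alpha_n)L_n\ge c$. In turn, $Y_n=\sum_{k>n}\ell_k\tau_k\ge c(N-n)/N$, so $\alpha_n\le C/j$. Finally, for $n<N$ we have $L_n-L_0\le C\sum_{k\le n}\alpha_k^2\le C/j$ and $L_n-\ell_n=\alpha_nL_n\le C/j$. For $n=N$ the last claim follows from boundedness.
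\end{proof}

Let $W_n$ and $U_n$ be the two sums in \eqref{E:CE}, restricted to the rounds after $n$. Put $v_n:=(\pi_n,D_n,R_n,W_n,U_n)$. The recursion has the form
\begin{equation}\label{E:euler}
v_{n-1}=v_n+\tfrac1N\Psi\big(\pi_n,D_n,\ell_n,\alpha_n,\tfrac1N\big).
\end{equation}
The function $\Psi$ is smooth when its first three arguments are positive and its last two are nonnegative. With $\lambda=a+\pi$ and $F=\lambda+D$,
\[
\Psi(\pi,D,a,0,0)=\frac{\sigma^2\lambda^2}{F^2}\Big(\gamma\lambda^2,\ \gamma\lambda(\lambda+2D),\ a^2,\ \frac{a+F}2,\ \frac D2\Big).
\]
For $a,\kappa>0$, let $v(t;a,\kappa)$ solve $-v'=\Psi(\pi,D,a,0,0)$ with $v(1)=(\kappa,\kappa,0,0,0)$.

This equation can be solved on all of $[0,1]$. We have $-\lambda'=\gamma\sigma^2\lambda^4/F^2$ and $-F'=2\gamma\sigma^2\lambda^3/F$. So $\lambda^2/F$ is constant, equal to $\Lambda_a:=(a+\kappa)^2/(a+2\kappa)$. Integrating,
\begin{equation}\label{E:ode}
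\begin{gathered}
\lambda(t)=a+\kappa+\gamma\sigma^2\Lambda_a^2(1-t),\qquad R(t)=\frac{a^2\sigma^2\Lambda_a^2(1-t)}{\lambda(1)\lambda(t)},\\
W(0)=\frac{R(0)}{2a}+\frac{\sigma^2\Lambda_a}2,\qquad U(0)=\frac{\sigma^2\Lambda_a}2-\frac1{2\gamma}\log\frac{\lambda(0)}{\lambda(1)} .
\end{gathered}
\end{equation}
In particular, $1/R(0)$ is the right side of \eqref{E:b} with $a$ in place of $b$. Thus $\partial_aR(0;a,\kappa)>0$ and $R(0;b,\kappa)=V$.

\begin{lemma}\label{L:conv}
For $N$ large, $|L_0-b|+\max_n|v_n-v(n/N;b,\kappa)|\le C\log N/N$.
\end{lemma}

\begin{proof}
By Lemma \ref{L:bounds}, the arguments of $\Psi$ in \eqref{E:euler} stay in a fixed compact box on which $\Psi$ is smooth. By \eqref{E:ode}, so do those along $v(\cdot\,;L_0,\kappa)$. The recursion is the Euler scheme for this solution, with an error of at most $C/(Nj)$ in step $n$ and $C/N$ in the terminal value. The discrete Gronwall inequality gives
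\[
\max_n|v_n-v(n/N;L_0,\kappa)|\le C\log N/N .
\]
Since $R_0=V=R(0;b,\kappa)$, and $\partial_aR(0)$ is bounded below on compact sets, we get $|L_0-b|\le C\log N/N$. The claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:limit}]
Part (d) is in Lemma \ref{L:bounds}. From now on $\lambda(t)$, $F(t)$ and $R(t)$ are evaluated at $a=b$. Then
\[
\frac{\lambda(t)}{F(t)}=\frac\Lambda{\lambda(t)},\qquad \lambda(1)=\frac\Lambda\rho,\qquad \lambda(t)R(t)=V\lambda(0)(1-t).
\]
By \eqref{E:eq} and \eqref{E:id}, $e_n=(R_n/R_{n-1})e_{n-1}-\ell\lambda z_n/K$. Hence
\[
e_n=R_n\Big(\frac mV-\sum_{k\le n}\frac{\ell_k\lambda_k}{K_kR_k}z_k\Big).
\]
We compare this with
\[
e(t):=R(t)\Big(\frac mV-\int_0^t\frac{b\Lambda}{\lambda(u)R(u)}\,dZ_u\Big)=m-\frac{b\Lambda}{\lambda(t)}Q_t ,\qquad e(1):=0.
\]
The second equality uses $\lambda(t)=(1-t)\lambda(0)+t\lambda(1)$.

Fix $\delta>0$. For $n/N\le1-\delta$, the deterministic coefficients converge uniformly by Lemmas \ref{L:bounds} and \ref{L:conv}. By the It\^o isometry, $\|e_n-e(n/N)\|\to0$ uniformly in such $n$. For $n/N>1-\delta$, both $\|e_n\|^2=R_n$ and $\|e(n/N)\|^2$ are at most $C(\delta+1/N)$. So the convergence is uniform in $n\le N$.

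The increments of $f$ are independent with variances $\tau_k$. Therefore
\[
\|\wh m_n-bf_n\|^2=\sum_{k\le n}(\ell_k-b)^2\tau_k\to0
\]
uniformly in $n$. Since $\wh m_n=m-e_n$, we obtain
\[
\max_{n\le N}\Big\|f_n-\frac{\Lambda\,Q_{n/N}}{\lambda(n/N)}\Big\|\to0,\qquad \max_{n\le N}\big\|P_n-\lambda(n/N)f_n\big\|\to0 .
\]
This proves (a), and it shows that $q_N=f_N\to\rho Q_1$.

Uniformly in $n\le N-J_N$, the two lemmas give $\lambda_n=\lambda(n/N)+o(1)$ and $\Phi_n=\lambda_{n+1}/F_{n+1}=\Lambda/\lambda(n/N)+o(1)$. Since $q_n=f_n/\Phi_n$ and $c_{nn}=\lambda_n\Phi_n$, this proves (b). Finally,
\[
\sum_{n>N-J_N}x_n=q_N-q_{N-J_N}-\big(Z_1-Z_{1-J_N/N}\big)\to\rho Q_1-Q_1 ,
\]
which completes (c).
\end{proof}

Uniqueness requires convergence of derivatives. At a solution with $R_0=V$, differentiate the recursion with respect to $(R_N,S)$ in a direction satisfying $|\dot R_N|/R_N+|\dot S|\le1$. A dot denotes this derivative, and $\wt w:=\dot w/w$.

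\begin{lemma}\label{L:der}
For $N$ large, the following hold.
\begin{enumerate}
\item[(a)] $|\dot L_0|\le C$, and
$\big|\dot v_0-\dot L_0\,\partial_av(0;b,\kappa)-\gamma\dot S\,\partial_\kappa v(0;b,\kappa)\big|\le C\log N/N$.
\item[(b)] If $\dot R_N=R_N$ and $\dot S=0$, then $\dot L_0\ge c$.
\end{enumerate}
\end{lemma}

\begin{proof}
In the last round, $\ell_N\lambda_N=2R_N/s$, $L_{N-1}=2\lambda_N$ and $Y_{N-1}=R_N/F_N$. With $\dot\pi_N=\dot D_N=\gamma(\dot S+\dot R_N)$, this gives
\begin{equation}\label{E:start}
\wt\ell_N=\frac{\wt R_N-\dot\pi_N/\lambda_N}{1+\ell_N/\lambda_N},\qquad
\dot L_{N-1}=2(\dot\ell_N+\dot\pi_N),\qquad
\wt Y_{N-1}=\wt R_N-\frac{\dot\ell_N+2\dot\pi_N}{F_N}.
\end{equation}
All of these are bounded.

For $n<N$, differentiate $\alpha=T/(Y+T)$, $\ell=(1-\alpha)L$ and $T(\ell(1+\alpha)+B)=s\lambda^2$. We get
\[
\wt\alpha=(1-\alpha)(\wt T-\wt Y),\qquad \wt\ell=\wt L-\alpha(\wt T-\wt Y),\qquad \wt T=h_1\wt\ell-h_2(\wt T-\wt Y)+\zeta,
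\]
where
\[
h_1:=\frac{2\ell}\lambda-\frac{\ell(1+\alpha)}K\in[0,2],\qquad h_2:=\frac{\ell\alpha(1-\alpha)}K\in[0,\alpha],\qquad \zeta:=\frac{2\dot\pi}\lambda-\frac{\dot B}K .
\]
With $h:=\alpha h_1+h_2\in[0,3\alpha]$, the solution is
\begin{equation}\label{E:lin1}
\wt T=\frac{h_1\wt L+h\wt Y+\zeta}{1+h},\qquad \wt\ell=\frac{(1+h_2)\wt L+\alpha\wt Y-\alpha\zeta}{1+h}.
\end{equation}
From \eqref{E:LY} and $Y_{n-1}=Y+\ell T/F$,
\begin{equation}\label{E:lin2}
\dot L_{n-1}=(1-\beta)^2\dot L+2\beta\dot\ell+\beta^2\dot B,\qquad
\wt Y_{n-1}=(1-\beta)\wt Y+\beta\Big(\wt T+\frac{B\wt\ell-\dot B}F\Big).
\end{equation}

(a) Let $M_n:=|\dot L_n|+|\dot\pi_n|+|\dot D_n|$. By Lemma \ref{L:bounds} and the formulas above,
\[
|\wt T|+|\wt\ell|\le C(M_n+\alpha|\wt Y|),\qquad |\dot\alpha|+|\dot\ell-\dot L|\le C\alpha(M_n+|\wt Y|).
\]
Since $\dot L_{n-1}-\dot L=2\beta(\dot\ell-\dot L)+\beta^2(\dot L+\dot B)$ and $\beta<\alpha$,
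\begin{equation}\label{E:dL}
|\dot L_{n-1}-\dot L_n|\le C\alpha^2(M_n+|\wt Y|).
\end{equation}
Using also \eqref{E:euler} and \eqref{E:lin2}, we find a constant $C_1$ such that
\begin{align*}
M_{n-1}&\le M_n+C(\alpha^2+1/N)(M_n+|\wt Y|),\\
|\wt Y_{n-1}|&\le(1-\beta)|\wt Y|+\beta C_1M_n+C\alpha^2|\wt Y| .
\end{align*}
So $\max\{C_1M_n,|\wt Y_n|\}$ grows by a factor of at most $1+C(\alpha_n^2+1/N)$ in each step. As $\sum_n\alpha_n^2\le C$, it stays bounded. Summing \eqref{E:dL} then gives
\begin{equation}\label{E:dtail}
|\dot L_n-\dot L_0|\le C/j\quad(n<N),\qquad |\dot\ell_n-\dot L_0|+|\dot\alpha_n|\le C/j\quad(n\le N).
\end{equation}
By \eqref{E:dtail} and Lemmas \ref{L:bounds} and \ref{L:conv}, the derivative of \eqref{E:euler} is the Euler scheme for the linear equation satisfied by $\dot L_0\,\partial_av+\gamma\dot S\,\partial_\kappa v$ at $(b,\kappa)$. The error is at most $(C/N)(1/j+\log N/N)$ in step $n$, and $C/N$ in the terminal value. Gronwall's inequality gives (a).

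(b) Now $|\dot\pi_N|=|\dot D_N|\le C/N$. By \eqref{E:euler} and the bounds just proved, $|\dot\pi_n|+|\dot D_n|\le Cj/N$. By \eqref{E:start}, for $N$ large,
\[
\dot L_{N-1}\ge\ell_N-C/N\ge c,\qquad \wt Y_{N-1}\ge1-\ell_N/F_N-C/N\ge0 .
\]
Fix $J$. For $N-J<n<N$, equations \eqref{E:lin1} and \eqref{E:lin2} map $(\dot L_n,\wt Y_n)$ to $(\dot L_{n-1},\wt Y_{n-1})$ by a matrix with bounded \emph{nonnegative} entries, up to an error of at most $CJ/N$. The upper left entry of this matrix is
\[
(1-\beta)^2+2\beta(1-\alpha)\frac{1+h_2}{1+h}\ge\max\big\{(1-\alpha)^2,\,1-8\alpha^2\big\}.
\]
Since $\alpha_n\le1-c$ and $\sum_n\alpha_n^2\le C$, the product of these entries has a positive lower bound independent of $J$ and $N$. Hence $\dot L_{N-J}\ge c_1-C_J/N$, where $c_1>0$ does not depend on $J$. By \eqref{E:dtail}, $\dot L_0\ge c_1-C/J-C_J/N$. Choose first $J$ and then $N$ large.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:unique}]
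We know that $\partial_aR(0;b,\kappa)\ge c$. So Lemma \ref{L:der} shows that, for $N$ large,
\begin{equation}\label{E:cross}
R_N\,\frac{\partial R_0}{\partial R_N}\ge c\qquad\text{at every solution of }R_0=V .
\end{equation}
A smooth function on an interval whose derivative is positive at each of its zeros has at most one zero. Theorem \ref{T:exist} completes the proof.
\end{proof}

\subsection{Proofs from Section \ref{S:util}}

\begin{proof}[Proof of Proposition \ref{P:CE}]
We have $\CE^I_N=W_0$ and $\CE^U_N=U_0$. Apply Lemma \ref{L:conv} and \eqref{E:ode}, noting that $\lambda(0)/\lambda(1)=1+\gamma\sigma^2\Lambda\rho$.
\end{proof}

For the remaining proofs put $r:=\gamma^2\sigma^2$, $u:=\kappa/(b+\kappa)\in(0,1)$ and $y:=\gamma\sigma^2\Lambda$. Then $\rho=1/(1+u)$, $\kappa=\Lambda u(1+u)$ and $b=\Lambda(1-u^2)$. The relation $\kappa=\gamma S$ and equation \eqref{E:b} become
\begin{equation}\label{E:uy}
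rS=yu(1+u),\qquad rV=\frac{y^2(1-u)^2(1+u)}{1+u+y},
\end{equation}
and Proposition \ref{P:CE} becomes
\begin{equation}\label{E:CEuy}
2\gamma\,\CE^I_\infty=y+\frac{y(1-u)}{1+u+y},\qquad 2\gamma\,\CE^U_\infty=y-\log\frac{1+u+y}{1+u}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{T:mono}]
(a) Let $\chi(y,u)$ be the sum of the two right sides in \eqref{E:uy}. Since $S+V=1$, we have $\chi(y,u)=r$. For $u\in[0,1]$ and $y>0$, we have $\partial_y\chi>0$, and $\chi$ runs from $0$ to $\infty$ with $y$. A direct computation gives
\[
\partial_u\chi=\frac{y\big[(1+u)^2(1+2u)+2yu(1+u)(2+u)+3y^2u^2\big]}{(1+u+y)^2}>0 .
\]
So $\chi=r$ defines a smooth positive function $y(u)$ on $[0,1]$, with $y'<0$. By \eqref{E:uy},
\[
p_I=\frac VS=\frac{y(1-u)^2}{u(1+u+y)} .
\]
For $u\in(0,1)$, both this expression and the one for $\CE^I_\infty$ in \eqref{E:CEuy} have a positive partial derivative in $y$ and a negative one in $u$. Hence both have a negative derivative along the curve $y(u)$. Moreover $p_I$ runs from $\infty$ to $0$ as $u$ runs from $0$ to $1$. Since $\Lambda=y/(\gamma\sigma^2)$ and $1-\rho=u/(1+u)$, this proves (a).

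(b) Use $V$ as the parameter, with $S=1-V$. By \eqref{E:cross} and the implicit function theorem, the unique root $R_N$ is smooth in $V$. Along this curve, $\dot S=-1$ and $\dot R_0=1$. Lemma \ref{L:der}(a) gives $|\partial R_0/\partial S|\le C$, so \eqref{E:cross} gives $|\dot R_N|/R_N\le C$. By linearity, Lemma \ref{L:der}(a) applies to this direction.

The $R$ component of that estimate reads
\[
1=\dot L_0\,\partial_aR(0;b,\kappa)-\gamma\,\partial_\kappa R(0;b,\kappa)+O(\log N/N).
\]
Differentiating $R(0;b,\kappa)=V$ gives the same equation for $db/dV$, without the error term. So $\dot L_0=db/dV+O(\log N/N)$. The $W$ component then gives
\[
\frac{d\,\CE^I_N}{dV}=\frac{d\,\CE^I_\infty}{dV}+O(\log N/N),
\]
uniformly for $p_I\in\mathcal I$. By (a), the first term on the right has a positive minimum there.
\end{proof}

\begin{proof}[Proof of Proposition \ref{P:sqrt}]
For $N=1$ we have $R_1<V$ and $\lambda_1\ge\gamma S$. Hence $\ell_1=2R_1/(\sigma^2\lambda_1)=O(V)$, and $\lambda_1=\gamma+O(V)$. It follows that
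\[
\CE^I_1=\tfrac12(A_0V+T_1)=\frac V{4\lambda_1}+\frac{\sigma^2\lambda_1}4=\frac{\gamma\sigma^2}4+O(p_I).
\]
For the limit, at $u=1$ we have $y=r/2$, $\partial_y\chi=2$ and $\partial_u\chi=3y$. So $y'(1)=-3r/4$. With $\delta:=1-u$, equations \eqref{E:uy} and \eqref{E:CEuy} give
\[
p_I=\frac{r\,\delta^2}{4+r}+O(\delta^3),\qquad 2\gamma\,\CE^I_\infty=\frac r2+\Big(\frac{3r}4+\frac r{4+r}\Big)\delta+O(\delta^2).
\]
Eliminating $\delta$ gives the claim.
\end{proof}

\begin{proof}[Proof of Proposition \ref{P:U}]
By \eqref{E:CEuy}, along the curve $y(u)$,
\[
\frac d{du}\big(2\gamma\,\CE^U_\infty\big)=\frac1{1+u+y}\Big((u+y)\,y'+\frac y{1+u}\Big).
\]
At $u=1$ we have $y'=-3y/2$, and the derivative equals $-y(2+3y)/(2(2+y))<0$. At $u=0$ we have $y'=-1/(2+y)$, and it equals $y/(2+y)>0$. Since $u$ decreases from $1$ to $0$ as $p_I$ increases, the result follows.
\end{proof}

\end{document}
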